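\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\K}[2]{\mathcal{K}\left(#1,#2\right)}
\newcommand{\Kc}[2]{\overline{\K{#1}{#2}}}
\newcommand{\opnorm}[1]{\left\Vert #1 \right\Vert_{\mathrm{op}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Lat}{Lat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

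\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Krylov solvability and approximation of the inverse]{Krylov solvability for every datum does not imply polynomial approximability of the inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Krylov solvability, inverse linear problems, invariant subspaces, weakly closed algebras, spectral synthesis, M-bases}
\subjclass[2020]{47A15, 47A10, 47L45, 46B15, 65J10}

\begin{document}

\begin{abstract}
This article shows that a well-posed inverse linear problem $Af=g$ may be Krylov solvable for every datum $g$ although $A^{-1}$ is not a weak limit of polynomials in $A$. For every $n\geqslant 2$ and $1\leqslant p<\infty$ we construct an invertible operator on $\ell^p$ for which any $n-1$ data can be solved by a common sequence of polynomials, while some $n$ data cannot. The spectrum can be placed inside any compact set that separates $0$ from $\infty$, and inside no other compact set avoiding $0$. On Hilbert space we obtain an operator with the same invariant subspaces as its inverse, such that neither lies in the weakly closed algebra generated by the other. It is a direct sum of matrices of size at most $8\times8$, and the norms of its integer powers can be made to grow arbitrarily slowly, whereas no Hilbert space example has all its integer powers uniformly bounded. The construction also gives, for every $k$, an M-basis of $\ell^p$ that is $k$ point dense but not $k+1$ point dense.
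\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Krylov subspace methods, such as conjugate gradients and GMRES, treat the inverse linear problem
\begin{equation}\label{eq:lin_inv}
Af=g
\end{equation}
by producing vectors of the form $q(A)g$, with $q$ a polynomial. Here $A$ is a bounded operator on a complex Banach space $X$, and $g\in\ran A$ is the datum. These vectors make up the \emph{Krylov subspace}
\[
\K{A}{g}:=\mathrm{span}\{A^kg\,|\,k\in\N_0\}\,,
\]
and \eqref{eq:lin_inv} is called \emph{Krylov solvable} if it has a solution in $\Kc{A}{g}$. For an invertible matrix this always holds, because $A^{-1}$ is a polynomial in $A$. In infinite dimensions it may fail, as the bilateral shift shows. The question of when it holds has been studied in Hilbert space by Caruso, Michelangeli and Novati \cite{CMN,CM}, and recently in Banach space by Caruso \cite{C}.

For invertible $A$ these works offer two kinds of criteria. The structural ones, based on the Krylov intersection, concern one datum at a time. The spectral ones concern all data at once: if $0$ lies in the unbounded component of the resolvent set, then $A^{-1}$ is a norm limit of polynomials in $A$ \cite[Th.~3.1]{C}. Much less than a norm limit would do. Let $\cW(A)$ be the closure of the polynomials in $A$ in the strong, equivalently the weak, operator topology. If $A^{-1}\in\cW(A)$, then every datum is Krylov solvable. We ask whether this is the only possible reason:
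\begin{center}
\emph{if $A$ is invertible and \eqref{eq:lin_inv} is Krylov solvable for every $g$, must $A^{-1}\in\cW(A)$?}
\end{center}

The hypothesis says exactly that $\Lat A\subset\Lat A^{-1}$, where $\Lat$ denotes the lattice of closed invariant subspaces. In this form the matter has a long history. The answer is affirmative for normal operators, by Sarason's reflexivity theorem \cite{Sarason}. Herrero and Salinas \cite{HS} compared the lattices and the algebras generated by polynomials and by rational functions of an operator. Feintuch \cite{F74,F77,F78} took up the problem of when $A^{-1}\in\cW(A)$ and gave several criteria; see also \cite{Pacheco}. Wogen \cite{Wogen} showed that an operator $B$ which commutes with $A$ and satisfies $\Lat A\subset\Lat B$ need not belong to $\cW(A)$, but we know of no earlier example with $B=A^{-1}$. The recent operator of Badea and O'Loughlin \cite{BO}, which has no non-trivial invariant subspace while its inverse has many, does satisfy $A^{-1}\in\cW(A)$ \cite[Th.~II(iv)]{BO}.

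We prove that the answer is negative, already in Hilbert space. The condition $A^{-1}\in\cW(A)$ means that any finite number of data can be solved by the \emph{same} polynomials. We show that on $\ell^p$, $1\leqslant p<\infty$, this can break down for the first time at any prescribed number $n\geqslant2$ of data (Theorem~\ref{th:main}). The result is sharp in two respects. The spectrum can be confined to any compact subset of $\C\setminus\{0\}$ that is not ruled out by the spectral criterion above (Corollary~\ref{cor:spectra}). In Hilbert space the norms $\opnorm{A^m}$, $m\in\Z$, may grow as slowly as one wishes, but they cannot stay bounded (Corollary~\ref{cor:hilbert} and Proposition~\ref{prop:sharp}).

The closest earlier phenomenon concerns M-bases. Larson and Wogen \cite{LW} found an M-basis for which finite rank diagonal operators approximate the identity at each single vector, but not strongly; see also \cite{ALL,AS}. For that system, approximation at two vectors already implies approximation at any finite number \cite{KLP}, and Pyshkin \cite{Pyshkin} proved the same for a pentadiagonal family. Our construction separates $n-1$ vectors from $n$ for every $n\geqslant2$ (Theorem~\ref{th:compact}). To our knowledge this is new for $n\geqslant3$.

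The paper has two main sections. Section~\ref{sec:model} introduces joint Krylov solvability and builds a finite-dimensional model that tells $d$ vectors apart from $d-1$. Section~\ref{sec:spectral} states the main results, proves them by placing copies of the model along the spectrum, and ends with the case of compact operators.

\subsection{Notation}~

We write $\mathscr{B}(X)$ for the bounded operators on $X$, $\opnorm{\cdot}$ for their norm, $\1$ for the identity and $\T$ for the unit circle. We set $[n]=\{1,\dots,n\}$ and $[\infty]=\N$. An exponent $p\in[1,\infty)$ is fixed and $p'$ is its conjugate; if $p=1$, then $t^{1/p'}$ means $1$. Coordinate spaces and their direct sums carry the $\ell^p$ norm, and their duals the $\ell^{p'}$ norm. The pairing $\langle x,y\rangle$ between a space and its dual is bilinear. The operator $x\mapsto\langle x,v\rangle u$ is denoted $u\otimes v$, and its trace is $\langle u,v\rangle$. Lastly, $\osc_S\varphi:=\sup_{z,w\in S}|\varphi(z)-\varphi(w)|$.

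\section{Joint Krylov solvability and a finite-dimensional model}\label{sec:model}

We first give a name to the solvability of several problems by the same polynomials.

\begin{definition}\label{def:joint}
Let $A\in\mathscr{B}(X)$ be injective. A set of data $S\subset\ran A$ is \emph{jointly Krylov solvable} if for every $\varepsilon>0$ there is a polynomial $q$ such that
\[
\Vert q(A)g-A^{-1}g\Vert\leqslant\varepsilon\,,\quad\forall\,g\in S\,.
\]
\end{definition}

For $S=\{g\}$ this is the Krylov solvability of \eqref{eq:lin_inv}. If $A$ is invertible, then $A^{-1}\in\cW(A)$ if and only if every finite set is jointly Krylov solvable. Failure will be detected as follows.

\begin{lemma}\label{lem:obstruction}
Let $A\in\mathscr{B}(X)$ be injective and let $n\in\N\cup\{\infty\}$. Suppose that $f_i\in X$ and $h_i\in X^*$, $i\in[n]$, have summable norms and that
\begin{equation}\label{eq:evaluation}
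\sum_{i\in[n]}\langle q(A)f_i,h_i\rangle=q(0)\quad\text{for every polynomial }q\,.
\end{equation}
Then the data $g_i=Af_i$, $i\in[n]$, are not jointly Krylov solvable.
\end{lemma}

\begin{proof}
Applying \eqref{eq:evaluation} to the polynomial $1-zq(z)$ gives
\[
1\leqslant\sup_i\Vert f_i-q(A)g_i\Vert\,\sum_i\Vert h_i\Vert
\]
for every $q$.
\end{proof}

\subsection{Cells and chains}~

The model rests on the fact that any $d-1$ vectors of $\C^d$ are annihilated by a matrix of trace one, whereas a basis is not. This use of the trace is familiar from the theory of $k$-reflexivity \cite{Azoff}. The idea of hiding a space of matrices in the corner of a commutative algebra goes back to Wogen \cite{Wogen}; see \cite{LW,AS} for algebras generated by idempotents. We need a quantitative finite-dimensional version.

By a \emph{resolution of the identity} we mean a finite family of idempotents with sum $\1$ and with pairwise products zero.

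\begin{lemma}\label{lem:cell}
For every $d\in\N$ there is an integer $C=C(d,p)\geqslant1$ with the following property. For every $R\geqslant1$ there are two resolutions of the identity $(Q_\alpha)_{\alpha=0}^{d^2}$ and $(E_\alpha)_{\alpha=0}^{d^2}$ on $\C^{d(d+2)}$, the second consisting of diagonal matrices, and there are canonical basis vectors $\xi_i,\eta_i$, $i\in[d]$, such that $Q(t):=\sum_\alpha t_\alpha Q_\alpha$ and $E(t):=\sum_\alpha t_\alpha E_\alpha$ satisfy:
\begin{itemize}
\item[(i)] $\opnorm{Q(t)-E(t)}\leqslant CR^2\max_\alpha|t_\alpha-t_0|$ for all $t$;
\item[(ii)] $\sum_{i=1}^d\langle Q(t)\xi_i,\eta_i\rangle=R^2(t_1-t_0)$ for all $t$;
\item[(iii)] for every set $F$ of fewer than $d$ vectors there is $c=(c_\alpha)$ with $c_0=0$, $c_1=1$ and $\Vert Q(c)x\Vert\leqslant CR\Vert x\Vert$ for all $x\in F$.
\end{itemize}
\end{lemma}

\begin{proof}
The $d^2$ rank one matrices
\[
e_1\otimes e_1\,,\qquad e_k\otimes e_l\quad(k\neq l)\,,\qquad(e_1+e_k)\otimes(e_1-e_k)\quad(2\leqslant k\leqslant d)
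\]
form a basis of the $d\times d$ matrices. Indeed, those of the last kind equal $e_1\otimes e_1-e_k\otimes e_k$ up to off-diagonal terms. We list them as $B_\alpha=u_\alpha\otimes v_\alpha$, $1\leqslant\alpha\leqslant d^2$, with $B_1=e_1\otimes e_1$. Then $\tr B_1=1$, and $\tr B_\alpha=0$ for $\alpha\geqslant2$.

Write the vectors of $\C^{d(d+2)}=\C^d\oplus\C^{d^2}\oplus\C^d$ as $x=(x',x'',x''')$. For $\alpha\geqslant1$ put
\[
Q_\alpha=(Ru_\alpha,e_\alpha,0)\otimes(0,e_\alpha,Rv_\alpha)\,,\qquad E_\alpha=(0,e_\alpha,0)\otimes(0,e_\alpha,0)\,.
\]
Since $\langle(Ru_\beta,e_\beta,0),(0,e_\alpha,Rv_\alpha)\rangle=\delta_{\alpha\beta}$, we have $Q_\alpha Q_\beta=\delta_{\alpha\beta}Q_\alpha$. Adding $Q_0=\1-\sum_{\alpha\geqslant1}Q_\alpha$ and $E_0=\1-\sum_{\alpha\geqslant1}E_\alpha$ gives two resolutions of the identity. For $\alpha\geqslant1$ we expand $Q_\alpha=E_\alpha+RS_\alpha+R^2T_\alpha$, where
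\[
S_\alpha x=\big(x''_\alpha u_\alpha,\,\langle x''',v_\alpha\rangle e_\alpha,\,0\big)\,,\qquad T_\alpha x=(B_\alpha x''',0,0)
\]
do not depend on $R$. Hence
\[
Q(t)-E(t)=\sum_{\alpha\geqslant1}(t_\alpha-t_0)(RS_\alpha+R^2T_\alpha)\,,
\]
which gives (i) for $C$ large enough.

Take $\xi_i=(0,0,e_i)$ and $\eta_i=(e_i,0,0)$. Then $\langle E(t)\xi_i,\eta_i\rangle=\langle S_\alpha\xi_i,\eta_i\rangle=0$, while $\sum_i\langle T_\alpha\xi_i,\eta_i\rangle=\tr B_\alpha$. This gives (ii).

For (iii), choose $w\in\C^d$ of Euclidean length one with $\langle x''',w\rangle=0$ for all $x\in F$. Expand $\overline{w}\otimes w=\sum_{\alpha\geqslant1}c_\alpha B_\alpha$ and put $c_0=0$. Taking traces gives $c_1=1$. The entries of $\overline{w}\otimes w$ have modulus at most one, so the $|c_\alpha|$ are bounded in terms of $d$ only. For $x\in F$ we have $\sum_{\alpha\geqslant1}c_\alpha T_\alpha x=0$, and therefore
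\[
Q(c)x=\sum_{\alpha\geqslant1}c_\alpha(E_\alpha+RS_\alpha)x\,.
\]
Enlarging $C$ we obtain (iii).
\end{proof}

Thus a unit jump from $t_0$ to $t_1$ has an effect of order $R^2$ on a suitable set of $d$ vectors, while on fewer vectors its effect can be kept of order $R$. We now divide the jump among about $R$ such \emph{cells}, so that the second effect becomes bounded.

\begin{proposition}\label{prop:chain}
Let $d,M\in\N$. There exist a finite set $V$ with two distinguished points $a\neq b$, a finite direct sum $Y$ of copies of $\C^{d(d+2)}$, a constant $\kappa=\kappa(d,M,p)$, and unital homomorphisms $\pi,\Delta:\C^V\to\mathscr{B}(Y)$ with the following properties. Each $\pi(\varphi)$ is block diagonal, each $\Delta(\varphi)$ is diagonal with entries among the values of $\varphi$, and:
\begin{itemize}
\item[(i)] $\opnorm{\pi(\varphi)-\Delta(\varphi)}\leqslant\kappa\osc_V\varphi$ for all $\varphi$;
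\item[(ii)] there are unit vectors $\xi_i\in Y$ and $\eta_i\in Y^*$, $i\in[d]$, such that
\[
\sum_{i=1}^d\langle\pi(\varphi)\xi_i,\eta_i\rangle=M\big(\varphi(b)-\varphi(a)\big)\quad\text{for all }\varphi\,;
\]
\item[(iii)] for every set $F\subset Y$ of fewer than $d$ vectors there is $\psi\in\C^V$ with $\psi(a)=0$, $\psi(b)=1$ and $\Vert\pi(\psi)x\Vert\leqslant2\Vert x\Vert$ for all $x\in F$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $C$ be as in Lemma~\ref{lem:cell}. Put $R=CM$ and $L=CR$, so that $R^2/L=M$. Let $V$ consist of distinct points $a=a_0,a_1,\dots,a_L=b$ and of further distinct points $z_{l,\alpha}$, where $l\in[L]$ and $2\leqslant\alpha\leqslant d^2$. Put also $z_{l,0}=a_{l-1}$ and $z_{l,1}=a_l$. Let $Y$ be the direct sum of $L$ copies of $\C^{d(d+2)}$. On the $l$-th copy define
\[
\pi(\varphi)=\sum_\alpha\varphi(z_{l,\alpha})Q_\alpha\,,\qquad\Delta(\varphi)=\sum_\alpha\varphi(z_{l,\alpha})E_\alpha\,.
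\]
These are unital homomorphisms, and (i) holds with $\kappa=CR^2$.

For (ii), repeat the vectors $\xi_i$ and $\eta_i$ of Lemma~\ref{lem:cell} in all the copies, and multiply the results by $L^{-1/p}$ and $L^{-1/p'}$ respectively. The sum in (ii) is then
\[
\frac{R^2}{L}\sum_{l=1}^L\big(\varphi(a_l)-\varphi(a_{l-1})\big)=M\big(\varphi(b)-\varphi(a)\big)\,.
\]

For (iii), apply Lemma~\ref{lem:cell}(iii) to the $l$-th components $x_l$ of the vectors $x\in F$, and call the resulting coefficients $c^{(l)}$. Put
\[
\psi(z_{l,\alpha})=\frac{l-1+c^{(l)}_\alpha}{L}\,.
\]
This is consistent, because two neighbouring cells both assign the value $l/L$ to their common point $a_l$. Moreover $\psi(a)=0$ and $\psi(b)=1$. On the $l$-th copy $\pi(\psi)=\frac{l-1}{L}\1+\frac1LQ(c^{(l)})$, whence
\[
\Vert\pi(\psi)x_l\Vert\leqslant\Big(1+\frac{CR}{L}\Big)\Vert x_l\Vert=2\Vert x_l\Vert\,.
\]
Summing the $p$-th powers over $l$ completes the proof.
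\end{proof}

We call this structure a \emph{$(d,M)$-chain from $a$ to $b$}. The points of $V$ are its \emph{labels}, and those other than $a$ and $b$ are its \emph{inner labels}. The labels may be identified with any distinct complex numbers, and $\kappa$ does not depend on this identification.

\section{The limits of the spectral approach}\label{sec:spectral}

We state the main theorem and its consequences first, and prove them afterwards. For $n=\infty$, a set of fewer than $n$ elements means a finite set.

\begin{theorem}\label{th:main}
Let $1\leqslant p<\infty$ and $n\in\{2,3,\dots\}\cup\{\infty\}$. Let $K\subset\C\setminus\{0\}$ be a compact set such that $0$ lies in a bounded component of $\C\setminus K$. Let $(\omega_m)_{m\in\Z}$ be positive numbers with $\omega_m\to\infty$ as $|m|\to\infty$. Then there is an operator $A\in\mathscr{B}(\ell^p)$ with $\sigma(A)\subset K$ such that the following hold.
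\begin{itemize}
\item[(i)] Every set of fewer than $n$ data is jointly Krylov solvable. Moreover, every closed invariant subspace of $A$ is the closed span of the eigenvectors it contains.
\item[(ii)] There are data $g_i$, $i\in[n]$, with $\sum_i\Vert g_i\Vert<\infty$, that are not jointly Krylov solvable.
\item[(iii)] $A$ is block diagonal with finite diagonalisable blocks. For finite $n$ the blocks have size at most $n(n+2)$.
\item[(iv)] There is a diagonal operator $D$ with entries in $K$ such that $A-D$ is compact and
\[
\opnorm{A^m-D^m}\leqslant\omega_m\max_{z\in K}|z^m|\,,\quad\forall\,m\in\Z\,.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:hilbert}
Let $(\omega_m)_{m\in\Z}$ be as in Theorem~\ref{th:main}. There is an invertible operator $A$ on $\ell^2$ such that
\[
\Lat A=\Lat A^{-1}\,,\qquad A^{-1}\notin\cW(A)\,,\qquad A\notin\cW(A^{-1})\,.
\]
It is an orthogonal direct sum of matrices of size at most $8\times8$ and a compact perturbation of a diagonal unitary operator. Its spectrum is $\T$, and $\opnorm{A^m}\leqslant1+\omega_m$ for all $m\in\Z$.
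\end{corollary}

\begin{corollary}\label{cor:spectra}
Let $1\leqslant p<\infty$ and let $K\subset\C\setminus\{0\}$ be compact and non-empty. The following are equivalent.
\begin{itemize}
\item[(a)] The point $0$ lies in the unbounded component of $\C\setminus K$.
\item[(b)] If $A\in\mathscr{B}(\ell^p)$, $\sigma(A)\subset K$, and $Af=g$ is Krylov solvable for every $g$, then $A^{-1}\in\cW(A)$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (a), the inverse of any operator with spectrum in $K$ is a norm limit of polynomials in that operator \cite[Th.~3.1]{C}. If (a) fails, Theorem~\ref{th:main} with $n=2$ shows that (b) fails.
\end{proof}

The next proposition shows that the sequence $(\omega_m)$ in Corollary~\ref{cor:hilbert} cannot be taken bounded. It is a short consequence of the factorisation theorem of Bercovici and Chevreau.

\begin{proposition}\label{prop:sharp}
Let $A$ be an operator on a separable Hilbert space $\cH$ that is similar to a contraction and has $\sigma(A)\subset\T$. This holds in particular if $A$ is invertible and $\sup_{m\in\Z}\opnorm{A^m}<\infty$. If $Af=g$ is Krylov solvable for every $g$, then every compact set of data is jointly Krylov solvable, and so $A^{-1}\in\cW(A)$.
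\end{proposition}

\begin{remark}\label{rem:infinite}
For $n=\infty$, Theorem~\ref{th:main} gives an operator with $A^{-1}\in\cW(A)$ for which the approximation cannot be made uniform on compact sets of data. By the uniform boundedness principle, no \emph{sequence} of polynomials in $A$ converges strongly to $A^{-1}$.
\end{remark}

\begin{remark}\label{rem:gmres}
Let $p=2$ and $n<\infty$. Let $\mathbf{A}$ be the direct sum of $n$ copies of $A$, and let $\mathbf{g}=(g_1,\dots,g_n)$. By (ii), $\mathbf{g}$ does not belong to $N=\Kc{\mathbf{A}}{\mathbf{A}\mathbf{g}}$. Its component $\mathbf{r}\neq0$ orthogonal to $N$ satisfies $\mathbf{A}^m\mathbf{r}\in N$ for $m\geqslant1$, so that
\[
\Vert\mathbf{r}-\mathbf{A}q(\mathbf{A})\mathbf{r}\Vert\geqslant\Vert\mathbf{r}\Vert\quad\text{for every polynomial }q\,.
\]
The global GMRES method \cite{JMS} uses one polynomial for all right-hand sides. Started from zero, it therefore stagnates for ever on the $n$ components of $\mathbf{r}$. By (i) it converges for every choice of $n-1$ right-hand sides.
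\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}~

The plan is to represent $q\mapsto q(0)$ by a measure on $K$, and to write the integral as a telescoping sum of differences $q(b)-q(a)$ between nearby points. These differences are realised by chains, which leads to \eqref{eq:evaluation} with $n$ pairs of vectors. With fewer than $n$ vectors, all the chains of one level can be cut at bounded cost by Proposition~\ref{prop:chain}(iii). To approximate these cuts by polynomials, we keep the late chains away from each fixed eigenvalue.

The following lemma collects the classical function theory that we need.

\begin{lemma}\label{lem:measure}
Let $K$ be as in Theorem~\ref{th:main}. There is a probability measure $\mu$ without atoms, with support $\Gamma\subset K$, such that $\int q\,\rd\mu=q(0)$ for all polynomials $q$. Moreover, for every $\lambda\in\Gamma$ there is a sequence of polynomials, bounded by $2$ on $\Gamma$, that tends to $1$ at $\lambda$ and to $0$ uniformly on compact subsets of $\Gamma\setminus\{\lambda\}$.
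\end{lemma}

\begin{proof}
For $K=\T$ one may take normalised arc length and the polynomials $\big((1+\overline{\lambda}z)/2\big)^s$, $s\in\N$.

In general, let $\widehat{K}$ be the union of $K$ and the bounded components of its complement. Then $0\in\widehat{K}$ and $\partial\widehat{K}\subset K$. By the maximum principle and the Hahn--Banach and Riesz theorems, evaluation of polynomials at $0$ is represented by a probability measure $\mu$ on $\partial\widehat{K}$.

As $\C\setminus\widehat{K}$ is connected, Walsh's theorem says that the real parts of polynomials are uniformly dense in the real continuous functions on $\partial\widehat{K}$. So for $\lambda\in\partial\widehat{K}$, the only probability measure on $\partial\widehat{K}$ that represents evaluation at $\lambda$ is the point mass. By Bishop's criterion $\lambda$ is then a peak point: there is a uniform limit $u$ of polynomials on $\partial\widehat{K}$ with $u(\lambda)=1$ and $|u|<1$ elsewhere. (For both theorems see \cite[Ch.~II]{Gamelin}.) Polynomials within $1/s$ of $u^s$ form the required sequence.

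Finally, $\mu$ is not the point mass at $\lambda$, because $\int z\,\rd\mu=0\neq\lambda$. Hence $|\int u\,\rd\mu|<1$. Integration against $\mu$ is multiplicative on uniform limits of polynomials, so
\[
\mu(\{\lambda\})=\lim_{s\to\infty}\int u^s\,\rd\mu=\lim_{s\to\infty}\Big(\int u\,\rd\mu\Big)^s=0\,.\qedhere
\]
\end{proof}

\subsubsection*{The parameters}
Fix a countable dense set $\Lambda=\{\lambda_1,\lambda_2,\dots\}$ in $\Gamma$, listed without repetitions. As $\mu$ has no atoms, $\Gamma$ has no isolated points. Thus every disc centred on $\Gamma$ contains infinitely many points of $\Lambda$. Let $\chi_k$ be the characteristic function of $\{\lambda_k\}$, and let $(q_{k,s})_{s\in\N}$ be the polynomials of Lemma~\ref{lem:measure} for $\lambda_k$. Choose $r_j>0$ so that
\begin{equation}\label{eq:rj}
\mu\big(\{z\in\Gamma\,|\,|z-\lambda_k|<3r_j\text{ for some }k\leqslant j\}\big)\leqslant2^{-j}\,.
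\end{equation}
Put $d_j=\min\{n,j\}$ and fix integers $M_j\geqslant4^{jp}$. Fix also numbers $1\leqslant\kappa_1\leqslant\kappa_2\leqslant\cdots$ with $\kappa_j\geqslant\kappa(d_j,M_j,p)$. We write $\rho_m=\max_{z\in K}|z^m|$.

\subsubsection*{The induction}
At step $j=1,2,\dots$ we make four choices, in the order given. Each step uses finitely many points of $\Lambda$. A point is \emph{fresh} if it has not been used in any previous choice.

\smallskip
(1) Choose $\delta_j\in(0,r_j]$ with $\kappa_j\delta_j\leqslant1/j$, and with $\delta_j\leqslant\delta_{j-1}$ if $j\geqslant2$, such that every $S\subset\Gamma$ of diameter at most $3\delta_j$ satisfies
\begin{align}
\kappa_j\osc_Sz^m&\leqslant\omega_m\rho_m&&\text{for all }m\in\Z\,,\label{eq:powers}\\
\kappa_j\osc_Sq_{k,s_i}&\leqslant1/j&&\text{for all }k\leqslant i<j\,.\label{eq:oldpolys}
\end{align}
The integers $s_i$ come from choice (4) of the earlier steps. Condition \eqref{eq:powers} is automatic when $\omega_m\geqslant2\kappa_j$, which is the case for all but finitely many $m$. So only finitely many continuous functions are involved, and such a $\delta_j$ exists.

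\smallskip
(2) Choose a finite partition $\cP_j$ of $\Gamma$ into non-empty Borel sets of diameter at most $\delta_j$, refining $\cP_{j-1}$ if $j\geqslant2$. Members of different partitions are regarded as different objects. For each $I\in\cP_j$ in turn, choose a fresh point $z_I\in\Lambda$ with $\dist(z_I,I)<\delta_j$. These points are the \emph{nodes of level $j$}. Call $I\in\cP_j$ \emph{good} if $\dist(\lambda_k,I)\geqslant2r_j$ for all $k\leqslant j$, and \emph{bad} otherwise. By \eqref{eq:rj} and $\delta_j\leqslant r_j$,
\begin{equation}\label{eq:bad}
\sum_{I\in\cP_j\text{ bad}}\mu(I)\leqslant2^{-j}\,.
\end{equation}

\smallskip
(3) If $j\geqslant2$, write $J^-$ for the member of $\cP_{j-1}$ that contains $J\in\cP_j$. For each $J$ such that $J^-$ is good, take a $(d_{j-1},M_{j-1})$-chain from $z_{J^-}$ to $z_J$, and denote its space by $Y_J$. Choose its inner labels one at a time, as fresh points of $\Lambda$ at distance less than $\delta_{j-1}$ from $J^-$. These are the \emph{chains of level $j-1$}.

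\smallskip
(4) Choose $s_j\geqslant j$ so large that, for every $k\leqslant j$,
\begin{equation}\label{eq:peak}
|q_{k,s_j}(z)-\chi_k(z)|\leqslant\frac1{j\kappa_j}
\end{equation}
at all points $z$ used so far, and at all $z\in\Gamma$ with $|z-\lambda_k|\geqslant r_j$.

\smallskip
A chain of level $j$ joins a node of level $j$ to a node of level $j+1$. Its inner labels are neither nodes nor labels of any other chain. All its labels lie within $\delta_j$ of one good member of $\cP_j$. Hence its label set $V$ satisfies
\begin{equation}\label{eq:labels}
\operatorname{diam}V\leqslant3\delta_j\,,\qquad\dist(\lambda_k,V)\geqslant r_j\quad\text{for all }k\leqslant j\,.
\end{equation}

\subsubsection*{The operator}
Let $X$ be the $\ell^p$ direct sum of all the spaces $Y_J$ and of one copy of $\C$ for each node. After enumerating the coordinates, $X=\ell^p$. For a bounded function $\varphi$ on $\Gamma$, let $\pi(\varphi)$ and $\Delta(\varphi)$ act on each $Y_J$ as in Proposition~\ref{prop:chain}. On the copy of $\C$ belonging to a node $z$, let both act as multiplication by $\varphi(z)$.

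Let $\osc_j\varphi$ be the largest oscillation of $\varphi$ over the label set of a chain of level $j$, or $0$ if there is no such chain. By Proposition~\ref{prop:chain}(i),
\begin{equation}\label{eq:calculus}
\opnorm{\Delta(\varphi)}\leqslant\sup_\Gamma|\varphi|\,,\qquad\opnorm{\pi(\varphi)-\Delta(\varphi)}\leqslant\sup_j\kappa_j\osc_j\varphi\,.
\end{equation}
The bounded functions for which the last supremum is finite form an algebra, and $\pi$ is a unital homomorphism from this algebra into $\mathscr{B}(X)$. We use two kinds of functions in it.

First, if $\varphi$ is Lipschitz on $\Gamma$, then $\kappa_j\osc_j\varphi\leqslant3\operatorname{Lip}(\varphi)/j$ by \eqref{eq:labels} and choice (1). So $\pi(\varphi)$ is bounded. Each level is finite-dimensional, so $\pi(\varphi)-\Delta(\varphi)$ is also compact.

Second, by \eqref{eq:labels} the function $\chi_k$ vanishes on the labels of all chains of level at least $k$. So the operators
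\[
P_k:=\pi(\chi_k)\,,\quad k\in\N\,,
\]
are finite rank idempotents (possibly zero) with pairwise products zero.

We define
\[
A:=\pi(z)\,,\qquad D:=\Delta(z)\,.
\]
Note that $AP_k=\lambda_kP_k$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\zeta\notin\Gamma$ the function $(z-\zeta)^{-1}$ is Lipschitz on $\Gamma$, and its image under $\pi$ is the inverse of $A-\zeta\1$. Thus $\sigma(A)\subset\Gamma\subset K$, and $A^m=\pi(z^m)$ for all $m\in\Z$. Part (iii) holds by construction, as $d_j\leqslant n$. We have seen that $A-D$ is compact. The estimate in (iv) follows from \eqref{eq:powers}, \eqref{eq:labels} and \eqref{eq:calculus}.

Parts (i) and (ii) rest on the three lemmas below. Let $F$ be a set of fewer than $n$ data. Lemma~\ref{lem:cutoff} gives finite linear combinations $T_j$ of the $P_k$ such that $T_jg\to g$ for all $g\in F$. Hence $A^{-1}T_jg\to A^{-1}g$ for all $g\in F$. As $A^{-1}P_k=\lambda_k^{-1}P_k$, each $A^{-1}T_j$ is again a finite linear combination of the $P_k$. By Lemma~\ref{lem:projections} it belongs to $\cW(A)$. Therefore $F$ is jointly Krylov solvable.

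If $x$ belongs to a closed invariant subspace of $A$, then so does each $P_kx$, by Lemma~\ref{lem:projections}. These vectors are eigenvectors or zero, and $x$ is in their closed span by Lemma~\ref{lem:cutoff}. This completes (i).

Finally, Lemma~\ref{lem:functional} and the identity $\int q\,\rd\mu=q(0)$ give \eqref{eq:evaluation}. Part (ii) follows from Lemma~\ref{lem:obstruction}.
\end{proof}

\begin{lemma}\label{lem:projections}
For every $k$, the sequence $\big(q_{k,s_j}(A)\big)_{j\geqslant k}$ is bounded and converges strongly to $P_k$.
\end{lemma}

\begin{proof}
Let $j\geqslant k$ and $\theta_j=q_{k,s_j}-\chi_k$. We estimate $\kappa_i\osc_i\theta_j$ for every level $i$.

The labels of the chains of level $i<j$ were used before $s_j$ was chosen. Those of the chains of level $j$ are at distance at least $r_j$ from $\lambda_k$, by \eqref{eq:labels}. In both cases \eqref{eq:peak} applies, so
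\[
\kappa_i\osc_i\theta_j\leqslant\frac{2\kappa_i}{j\kappa_j}\leqslant\frac2j\,,\quad i\leqslant j\,.
\]
On the labels of a chain of level $i>j$ the function $\chi_k$ vanishes. So \eqref{eq:oldpolys}, imposed at step $i$, gives $\kappa_i\osc_i\theta_j\leqslant1/i$. By \eqref{eq:calculus},
\[
\opnorm{q_{k,s_j}(A)-P_k-\Delta(\theta_j)}\leqslant\frac2j\,.
\]
The functions $\theta_j$ are bounded by $3$ and tend to $0$ pointwise on $\Gamma$. Hence the diagonal operators $\Delta(\theta_j)$ are uniformly bounded and tend strongly to $0$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
For every set $F\subset X$ of fewer than $n$ vectors there are finite linear combinations $T_j$ of the $P_k$ such that $T_jx\to x$ for all $x\in F$.
\end{lemma}

\begin{proof}
Let $j$ be so large that $F$ has fewer than $d_j$ elements. Define a function $\psi_j$ on $\Gamma$ as follows.
\begin{itemize}
\item It is $0$ at the nodes of level at most $j$ and at the labels of the chains of level less than $j$.
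\item On the labels of a chain of level $j$, it is the function given by Proposition~\ref{prop:chain}(iii) for the components of the vectors of $F$ in that chain.
\item It is $1$ everywhere else.
\end{itemize}
These prescriptions are compatible. Indeed, chains share only nodes, and the second rule assigns $0$ to nodes of level $j$ and $1$ to nodes of level $j+1$. The function $1-\psi_j$ has finite support in $\Lambda$. So $T_j:=\1-\pi(\psi_j)$ is a finite linear combination of the $P_k$.

The operator $\pi(\psi_j)$ vanishes on the summands belonging to nodes of level at most $j$ and to chains of level less than $j$. It is the identity on those belonging to nodes and chains of level greater than $j$. On each chain of level $j$, it at most doubles the norm of the component of any $x\in F$. Let $x^{(j)}$ be the part of $x$ in the summands of level at least $j$. Then
\[
\Vert x-T_jx\Vert=\Vert\pi(\psi_j)x\Vert\leqslant2\Vert x^{(j)}\Vert\xrightarrow{j\to\infty}0\,,\quad\forall\,x\in F\,.\qedhere
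\]
\end{proof}

\begin{lemma}\label{lem:functional}
There are $f_i\in X$ and $h_i\in X^*$, $i\in[n]$, with summable norms, such that the functional
\begin{equation}\label{eq:tau}
\tau(T):=\sum_{i\in[n]}\langle Tf_i,h_i\rangle\,,\quad T\in\mathscr{B}(X)\,,
\end{equation}
satisfies $\tau(\pi(\varphi))=\int\varphi\,\rd\mu$ for every Lipschitz function $\varphi$ on $\Gamma$.
\end{lemma}

\begin{proof}
For $z\in I\in\cP_j$ we have $|z-z_I|\leqslant2\delta_j$. So the sums $\sum_{I\in\cP_j}\mu(I)\varphi(z_I)$ converge to $\int\varphi\,\rd\mu$. Taking differences of consecutive sums gives
\begin{equation}\label{eq:telescope}
\int\varphi\,\rd\mu=\sum_{I\in\cP_1}\mu(I)\varphi(z_I)+\sum_{j=1}^\infty\sum_{J\in\cP_{j+1}}\mu(J)\big(\varphi(z_J)-\varphi(z_{J^-})\big)\,.
\end{equation}

Consider the first sum together with the terms in which $J^-$ is bad. By \eqref{eq:bad} they form an absolutely convergent series $\sum_zb_z\varphi(z)$ over the nodes. The coefficients $b_z$ are real, do not depend on $\varphi$, and satisfy $\sum_z|b_z|\leqslant3$.

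Each remaining term belongs to a chain $Y_J$ of some level $j$. Let $\xi_{J,i}$ and $\eta_{J,i}$ be the unit vectors of Proposition~\ref{prop:chain}(ii) for this chain, and put $w_J=\mu(J)/M_j$. Then
\begin{equation}\label{eq:goodterm}
\mu(J)\big(\varphi(z_J)-\varphi(z_{J^-})\big)=w_J\sum_{i=1}^{d_j}\langle\pi(\varphi)\xi_{J,i},\eta_{J,i}\rangle\,.
\end{equation}
For $i\leqslant d_j$, let the components of $f_i$ and $h_i$ in this chain be
\[
2^jw_J^{1/p}\,\xi_{J,i}\qquad\text{and}\qquad2^{-j}w_J^{1/p'}\,\eta_{J,i}
\]
respectively. At the node $z$, let $f_1$ and $h_1$ have the components $|b_z|^{1/p}$ and $\sgn(b_z)|b_z|^{1/p'}$. All other components are zero.

The $w_J$ of level $j$ have sum at most $4^{-jp}$. Hence the parts of $f_i$ and of $h_i$ in the chains of level $j$ have norm at most $2^{-j}$. These parts vanish for $j<i$, because $d_j\leqslant j$. The parts of $f_1$ and $h_1$ at the nodes have norm at most $3$. So the norms of the $f_i$ and of the $h_i$ are summable.

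By H\"older's inequality, the expansion of $\tau(\pi(\varphi))$ over $i$ and over the summands of $X$ converges absolutely. The nodes contribute $\sum_zb_z\varphi(z)$, and each chain contributes \eqref{eq:goodterm}. By \eqref{eq:telescope} the total is $\int\varphi\,\rd\mu$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:hilbert} and Proposition~\ref{prop:sharp}}~

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
Take the operator constructed above with $p=2$, $n=2$ and $K=\T$. Theorem~\ref{th:main} gives the size of the blocks, the compactness of $A-D$ with $D$ unitary, and the bound on the powers. It also gives $\Lat A\subset\Lat A^{-1}$ and $A^{-1}\notin\cW(A)$. By Corollary~\ref{cor:spectra} the spectrum cannot be a proper subset of $\T$.

On $\T$, the complex conjugate of a polynomial in $z$ is a polynomial in $z^{-1}$. The estimates in the proof of Lemma~\ref{lem:projections} are unchanged if $\theta_j$ is replaced by $\overline{\theta_j}$. Hence $P_k\in\cW(A^{-1})$ for all $k$. Together with Lemma~\ref{lem:cutoff}, this shows that every closed invariant subspace of $A^{-1}$ is the closed span of eigenvectors of $A$. Thus $\Lat A^{-1}\subset\Lat A$.

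Lastly, Lemma~\ref{lem:functional} gives $\tau(\1)=1$ and $\tau(A^{-m})=\overline{\int z^m\,\rd\mu}=0$ for $m\geqslant1$. So Lemma~\ref{lem:obstruction} applies to $A^{-1}$ with $n=2$, and $A\notin\cW(A^{-1})$.
\end{proof}

For Proposition~\ref{prop:sharp} we recall three known results on operators in a separable Hilbert space.
\begin{itemize}
\item An invertible operator whose integer powers are uniformly bounded is similar to a unitary operator \cite{SzN}.
\item Every contraction is an orthogonal sum $A_a\oplus A_s$. Here $A_s$ is unitary with singular spectral measure, and $A_a$ is an absolutely continuous contraction. The latter has a contractive, weak$^*$ continuous functional calculus $u\mapsto u(A_a)$ on the algebra $H^\infty$ of the unit disc \cite{SzNF}.
\item If this calculus is isometric, then every weak$^*$ continuous functional on $H^\infty$ has the form $u\mapsto\langle u(A_a)x,y\rangle$ for a single pair $x,y$ \cite{Bercovici,Chevreau}.
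\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The statement is invariant under similarity, so we may assume that $A=A_a\oplus A_s$ is a contraction. Suppose that some compact set is not jointly Krylov solvable. It is contained in the closed convex hull of a null sequence $(g_i)$ \cite[Prop.~1.e.2]{LT}, and this sequence is then not jointly Krylov solvable either. The Hahn--Banach theorem in $c_0(\cH)$ gives $h_i$ with summable norms such that $T\mapsto\sum_i\langle Tg_i,h_i\rangle$ vanishes on the polynomials in $A$ and equals $1$ at $A^{-1}$. The weak$^*$ continuous functional $\vartheta(T)=\sum_i\langle A^{-1}Tg_i,h_i\rangle$ therefore satisfies $\vartheta(q(A))=q(0)$.

Write $\vartheta(T_a\oplus T_s)=\vartheta_a(T_a)+\vartheta_s(T_s)$. The functional $q\mapsto\vartheta_s(q(A_s))$ is given by a singular measure on $\T$. The functionals $q\mapsto\vartheta_a(q(A_a))$ and $q\mapsto q(0)$ are given by absolutely continuous measures. By the F.~and M.~Riesz theorem the singular measure is zero. By weak$^*$ continuity,
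\[
\vartheta_a(u(A_a))=u(0)\,,\quad\forall\,u\in H^\infty\,.
\]

The function $G(\zeta)=\vartheta_a\big(A_a(A_a-\zeta\1)^{-1}\big)$ is holomorphic for $|\zeta|<1$, and $G(0)=1$. Given $u\in H^\infty$ and $|\zeta|<1$, write $u=u(\zeta)+(z-\zeta)v$ with $v\in H^\infty$. Then
\[
\vartheta_a\big(A_a(A_a-\zeta\1)^{-1}u(A_a)\big)=u(\zeta)G(\zeta)+\vartheta_a\big(A_av(A_a)\big)=u(\zeta)G(\zeta)\,.
\]
If $G(\zeta)\neq0$, it follows that $|u(\zeta)|\leqslant C_\zeta\opnorm{u(A_a)}$ with $C_\zeta$ independent of $u$. Applying this to the powers of $u$ gives $|u(\zeta)|\leqslant\opnorm{u(A_a)}$. Such $\zeta$ are dense in the disc, so the calculus of $A_a$ is isometric.

Hence there are $x,y$ with $\langle q(A)x,y\rangle=q(0)$ for all polynomials $q$. By Lemma~\ref{lem:obstruction} the single datum $Ax$ is not Krylov solvable, contrary to the hypothesis.
\end{proof}

This argument uses Hilbert space in an essential way. We do not know whether the conclusion of Proposition~\ref{prop:sharp} holds for invertible isometries of a general Banach space.

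\subsection{Compact operators and M-bases}~

For a compact operator, the Riesz projection at each non-zero eigenvalue is a norm limit of polynomials in the operator \cite[Cor.~3.17]{C}. This allows us to carry the construction over to ill-posed problems. The passage from M-bases to compact operators follows Markus \cite{Markus}.

Recall that an \emph{M-basis} of $X$ is a biorthogonal system $(x_\nu,x_\nu^*)_{\nu\in\N}$ such that the $x_\nu$ span a dense subspace and the $x_\nu^*$ separate points. Let $\mathcal{F}$ be the linear span of the operators $x_\nu\otimes x_\nu^*$. The M-basis is \emph{$k$ point dense} if for any $y_1,\dots,y_k\in X$ and $\varepsilon>0$ there is $T\in\mathcal{F}$ with $\Vert Ty_i-y_i\Vert<\varepsilon$ for all $i$ (see \cite{KLP,Pyshkin}).

\begin{theorem}\label{th:compact}
Let $1\leqslant p<\infty$ and $n\in\{2,3,\dots\}\cup\{\infty\}$.
\begin{itemize}
\item[(i)] There is an M-basis of $\ell^p$ that is $k$ point dense for every $k<n$, together with vectors $f_i$, $i\in[n]$, of summable norms such that
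\[
\inf_{T\in\mathcal{F}}\,\sup_{i\in[n]}\Vert Tf_i-f_i\Vert>0\,.
\]
In particular, for finite $n$ it is not $n$ point dense.
\item[(ii)] There is an injective nuclear operator $B$ on $\ell^p$, with dense range and simple positive eigenvalues, such that every set of fewer than $n$ data in $\ran B$ is jointly Krylov solvable, while the data $Bf_i$, $i\in[n]$, are not.
\end{itemize}
\end{theorem}

\begin{proof}
We use the objects of Section~\ref{sec:proof}, say for $K=\T$. The functional \eqref{eq:tau} satisfies $\tau(\1)=1$. By Lemmas~\ref{lem:projections} and \ref{lem:functional} and dominated convergence,
\[
\tau(P_k)=\lim_{j\to\infty}\int q_{k,s_j}\,\rd\mu=\mu(\{\lambda_k\})=0\,.
\]

Fix $k$ with $P_k\neq0$. There is an operator $G_k$ on the finite-dimensional space $\ran P_k$ such that $\tau(TP_k)=\tr(TG_k)$ for all operators $T$ on $\ran P_k$. In particular $\tr G_k=0$. A complex matrix of trace zero is similar to one with zero diagonal \cite{Fillmore}. Choose a basis of $\ran P_k$ in which $G_k$ has zero diagonal, and compose the functionals of the dual basis with $P_k$.

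Doing this for all $k$ gives a biorthogonal system $(x_\nu,x_\nu^*)_{\nu\in\N}$. The idempotents $\Pi_\nu=x_\nu\otimes x_\nu^*$ satisfy $\tau(\Pi_\nu)=0$, and each $P_k$ is a finite sum of them. By Lemma~\ref{lem:cutoff}, elements of $\mathcal{F}$ approximate the identity on any set of fewer than $n$ vectors. Applied to a single vector, this also shows that the system is an M-basis. On the other hand, for $T\in\mathcal{F}$,
\[
1=\tau(\1-T)\leqslant\sup_i\Vert f_i-Tf_i\Vert\,\sum_i\Vert h_i\Vert\,.
\]
This proves (i).

For (ii), choose distinct $t_\nu>0$ with $\sum_\nu t_\nu\opnorm{\Pi_\nu}<\infty$, and put $B=\sum_\nu t_\nu\Pi_\nu$. This operator is nuclear. Since $(x_\nu,x_\nu^*)$ is an M-basis, $B$ is injective, has dense range, and its eigenvalues are the $t_\nu$. The Riesz projection at $t_\nu$ agrees with $\Pi_\nu$ on every vector of the M-basis, so it equals $\Pi_\nu$. Hence the eigenvalues are simple, and every element of $\mathcal{F}$ is a norm limit of polynomials in $B$.

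Let $F$ be a set of fewer than $n$ vectors and let $\varepsilon>0$. Choose $T=\sum_\nu c_\nu\Pi_\nu\in\mathcal{F}$ with $\Vert Tf-f\Vert<\varepsilon$ for $f\in F$. Then $T=T'B$, where $T'=\sum_\nu c_\nu t_\nu^{-1}\Pi_\nu\in\mathcal{F}$. A polynomial $q(B)$ close enough to $T'$ satisfies $\Vert q(B)Bf-f\Vert<\varepsilon$ for $f\in F$. So the data $Bf$, $f\in F$, are jointly Krylov solvable.

Finally, for $m\geqslant1$ the series $B^m=\sum_\nu t_\nu^m\Pi_\nu$ converges in norm, so $\tau(B^m)=0$. Thus $\tau(q(B))=q(0)$ for every polynomial $q$. By Lemma~\ref{lem:obstruction} the data $Bf_i$, $i\in[n]$, are not jointly Krylov solvable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALL} S.~Argyros, M.~Lambrou, and W.~E. Longstaff, \emph{Atomic Boolean subspace lattices and applications to the theory of bases}, Mem. Amer. Math. Soc., 91 (1991), no.~445.

\bibitem{Azoff} E.~A. Azoff, \emph{On finite rank operators and preannihilators}, Mem. Amer. Math. Soc., 64 (1986), no.~357.

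\bibitem{AS} E.~A. Azoff and H.~A. Shehada, \emph{Algebras generated by mutually orthogonal idempotent operators}, J. Operator Theory, 29 (1993), pp.~249--267.

\bibitem{BO} C.~Badea and R.~O'Loughlin, \emph{On the third problem of Halmos: a counterexample with annular spectrum}, arXiv:2612.39388 (2026).

\bibitem{Bercovici} H.~Bercovici, \emph{Factorization theorems and the structure of operators on Hilbert space}, Ann. of Math. (2), 128 (1988), pp.~399--413.

\bibitem{C} N.~A. Caruso, \emph{Some results on Krylov solvability in Banach space and connections to spectral theory}, arXiv:2604.25686 (2026).

\bibitem{CM} N.~A. Caruso and A.~Michelangeli, \emph{Inverse Linear Problems on Hilbert Space and their Krylov Solvability}, Springer Monographs in Mathematics, Springer, Cham, 2021.

\bibitem{CMN} N.~A. Caruso, A.~Michelangeli, and P.~Novati, \emph{On Krylov solutions to infinite-dimensional inverse linear problems}, Calcolo, 56 (2019), art.~32.

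\bibitem{Chevreau} B.~Chevreau, \emph{Sur les contractions \`a calcul fonctionnel isom\'etrique. II}, J. Operator Theory, 20 (1988), pp.~269--293.

\bibitem{F74} A.~Feintuch, \emph{On invertible operators and invariant subspaces}, Proc. Amer. Math. Soc., 43 (1974), pp.~123--126.

\bibitem{F77} A.~Feintuch, \emph{On algebras generated by invertible operators}, Proc. Amer. Math. Soc., 63 (1977), pp.~66--68.

\bibitem{F78} A.~Feintuch, \emph{Approximability of the inverse of an operator}, Proc. Amer. Math. Soc., 69 (1978), pp.~109--110.

\bibitem{Fillmore} P.~A. Fillmore, \emph{On similarity and the diagonal of a matrix}, Amer. Math. Monthly, 76 (1969), pp.~167--169.

\bibitem{Gamelin} T.~W. Gamelin, \emph{Uniform Algebras}, Prentice-Hall, Englewood Cliffs, NJ, 1969.

\bibitem{HS} D.~A. Herrero and N.~Salinas, \emph{Analytically invariant and bi-invariant subspaces}, Trans. Amer. Math. Soc., 173 (1972), pp.~117--136.

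\bibitem{JMS} K.~Jbilou, A.~Messaoudi, and H.~Sadok, \emph{Global FOM and GMRES algorithms for matrix equations}, Appl. Numer. Math., 31 (1999), pp.~49--63.

\bibitem{KLP} A.~Katavolos, M.~S. Lambrou, and M.~Papadakis, \emph{On some algebras diagonalized by M-bases of $\ell^2$}, Integral Equations Operator Theory, 17 (1993), pp.~68--94.

\bibitem{LW} D.~R. Larson and W.~R. Wogen, \emph{Reflexivity properties of $T\oplus0$}, J. Funct. Anal., 92 (1990), pp.~448--467.

\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces I}, Springer, Berlin, 1977.

\bibitem{Markus} A.~S. Markus, \emph{The problem of spectral synthesis for operators with point spectrum}, Math. USSR-Izv., 4 (1970), pp.~670--696.

\bibitem{Pacheco} W.~R. Pacheco, \emph{Full operators and algebras generated by invertible operators}, Extracta Math., 24 (2009), pp.~259--264.

\bibitem{Pyshkin} A.~Pyshkin, \emph{On $k$ point density problem for band-diagonal $M$-bases}, arXiv:1906.00293 (2019).

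\bibitem{Sarason} D.~Sarason, \emph{Invariant subspaces and unstarred operator algebras}, Pacific J. Math., 17 (1966), pp.~511--517.

\bibitem{SzN} B.~Sz.-Nagy, \emph{On uniformly bounded linear transformations in Hilbert space}, Acta Sci. Math. (Szeged), 11 (1947), pp.~152--157.

\bibitem{SzNF} B.~Sz.-Nagy, C.~Foias, H.~Bercovici, and L.~K\'erchy, \emph{Harmonic Analysis of Operators on Hilbert Space}, 2nd ed., Springer, New York, 2010.

\bibitem{Wogen} W.~R. Wogen, \emph{Some counterexamples in nonselfadjoint algebras}, Ann. of Math. (2), 126 (1987), pp.~415--427.

\end{thebibliography}

\end{document}
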